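# A Short Proof of the Mixed–Integral Separation in Off-Policy Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the separation between marginal and integral outputs in off-policy learning of capacity-constrained allocations. Anonymous (2027) gave a family in which one source type may be logged with probability as low as $\rho$. Its sample complexity is $\Theta(\log(1/\delta))$ when mixtures are allowed and $\Theta(\rho^{-1}\log(1/\delta))$ when they are not. We give a shorter proof of the complete theorem, including attainment by the two original algorithms and the endpoint $\rho=0$. A piecewise affine mixture replaces the solution and perturbation analysis of a minimax problem. One confidence event serves both algorithms. Both lower bounds reduce to the probability of missing a source type, so no divergence or testing inequality is needed. The only probability bounds quoted are those of Hoeffding and Chernoff.

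## 1 Introduction

A learner that allocates scarce resources from logged rewards may be unable to tell which feasible assignment is best. It can sometimes guarantee small regret by mixing assignments instead. The central result of Anonymous (2027, Theorem 9) shows that this option changes the order of the sample complexity. Their Minimax-Regret Allocation (MRA) rule succeeds without ever seeing a rare source type, whereas every learner that commits to one assignment must wait for that type.

The original proof solves a minimax problem exactly on each slice of the parameter simplex. It then controls estimation error by moving parameters to a face of the simplex and transporting them between slices. The two algorithms receive separate concentration analyses. The lower bounds use Kullback–Leibler computations, data processing, and an exponential testing inequality. We ask *how much of this work the separation requires.*

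The exact minimax solution can be dispensed with. If the observable contrast is $c\ge0$, the weights $(1+2c)/3$ and $(2-2c)/3$ already suffice, because $(1-c)(1+c)\le1$ and $(1+2c)(1-2c)\le1$. The same calculation absorbs estimation error. For the lower bounds, we choose models whose logs coincide unless certain types are drawn. *The separation follows from two differences of squares and the chance of never seeing a type.* Our contributions are as follows.

- **One argument for both upper bounds.** A three-line estimate recovers the original comparison inequality with the same constants (Lemma 6). A single event then controls both MRA and the least-squares plug-in rule.
- **One argument for both lower bounds.** The failure bound $\frac12(1-q)^n$ gives the mixed rate at $q=1/2$, the integral rate at $q=\rho$, and the impossibility statement at $q=0$ (Lemma 3).
- **An elementary general guarantee.** As a by-product, we reprove the general worst-batch guarantees for MRA without Rademacher complexities (Proposition 4). The separation (Theorem 5) does not depend on this part.

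## 2 Related Work

**Capacity-constrained off-policy learning.** The model, algorithms, instance, and separation theorem are due to Anonymous (2027), whose proof is the only earlier one we know. We retain their observation that the frequent types identify a contrast, and their strategy of analyzing MRA through a comparison mixture. Proposition 1 and Lemma 2 follow their arguments and are proved here for completeness. We change the mixture, its analysis, the treatment of the plug-in rule, and the lower-bound instances.

**Randomization and minimax regret.** Fractional rules are a standard response to partial identification (Manski, 2007). Piecewise linear rules arise in Gaussian treatment choice (Montiel Olea et al., 2023). Our mixture has a similar form, although we use no result from that literature. The iteration inside MRA is the double-oracle method of McMahan et al. (2003).

**Missed observations and covering arguments.** Bounding failure by the probability that a sample avoids a distinguishing set is classical in PAC learning (Blumer et al., 1989). Lemma 3 is that argument. For Proposition 4, we combine a pointwise lower-tail bound, a net, and Markov's inequality for a trace, as in Simchowitz et al. (2018). This replaces the original appeal to Bartlett et al. (2005).

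## 3 Problem Formulation

Logarithms are natural, $\dagger$ denotes the pseudoinverse, and $\|u\|_\Sigma^2:=u^\top\Sigma u$. The original problem has rewards in $[0,B]$. Dividing rewards, parameters, and $\epsilon$ by $B$ preserves the problem and both algorithms, so we set $B=1$.

**Offline data and reward model.** A known bounded feature map $\phi$ is defined on the available context–action pairs, and its values span $\mathbb R^d$. The parameter $\theta$ lies in the compact set
$$\Theta:=\{\nu\in\mathbb R^d:\ 0\le\phi(x,a)^\top\nu\le1\text{ for every available }(x,a)\}.$$
The log consists of $n$ iid records $(X_i,A_i,Y_i)$ with $(X_i,A_i)\sim\lambda$, $Y_i\in[0,1]$, and $\mathbb E[Y_i\mid X_i,A_i]=\phi(X_i,A_i)^\top\theta$. An environment specifies $\theta$, the logger $\lambda$, and the reward laws. All three are hidden from the learner.

**Capacity-constrained allocations.** Each batch $I$ has a finite nonempty set $\mathcal Z(I)$ of assignments of units to available actions that respect the capacities. A marginal is a point $Q\in\mathcal P(I):=\operatorname{conv}\mathcal Z(I)$. Let $\Phi(I,z)$ be the average feature of the pairs assigned by $z$, extended linearly to marginals. For compact nonempty $\mathcal H\subseteq\Theta$, define
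$$\Delta_\nu(I,Q):=\max_{z\in\mathcal Z(I)}[\Phi(I,z)-\Phi(I,Q)]^\top\nu,\qquad v_I(\mathcal H):=\min_{Q\in\mathcal P(I)}\max_{\nu\in\mathcal H}\Delta_\nu(I,Q).$$
The regret $\Delta_\nu(I,Q)$ lies in $[0,1]$ and is affine in $Q$. It is Lipschitz in $\nu$, uniformly in $Q$.

**Learner and objective.** A possibly randomized learner *fails* if its output has $\Delta_\theta(I,Q)>\epsilon$ on some declared batch. Let $N^*(\epsilon,\delta;\mathcal E)$ be the least $n$ at which some learner fails with probability at most $\delta$ throughout the environment class $\mathcal E$. The quantity $N^{(1)}(\epsilon,\delta;\mathcal E)$ is the same minimum over learners whose outputs lie in $\mathcal Z(I)$.

**Probability tools.** We use two classical bounds (Hoeffding, 1963; Chernoff, 1952). If $Z_1,\dots,Z_n\in[0,1]$ are independent, $S=\sum_iZ_i$, $\|w\|_2=1$, and $b>0$, then
$$\mathbb P\Big\{\Big|\sum_iw_i(Z_i-\mathbb EZ_i)\Big|>b\Big\}\le2e^{-2b^2},\qquad \mathbb P\{S<\mathbb ES/2\}\le e^{-\mathbb ES/8}.$$

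## 4 Minimax-Regret Learning

We recall the two algorithms of Anonymous (2027), for $n\ge1$, $\epsilon>0$, and $\delta\in(0,1)$.

**Source confidence set.** Let $F$ have rows $\phi_i^\top:=\phi(X_i,A_i)^\top$, and let $y$ be the reward vector. Put $G:=F^\top F$, $r:=\operatorname{rank}F$, and $\widehat\theta:=G^\dagger F^\top y$. Let the columns of $E$ be an orthonormal basis of $\operatorname{range}G$, chosen as a function of the design. With $\beta:=\sqrt{\frac12\log(4r/\delta)}$, define
$$\mathcal B_n:=\{\nu\in\mathbb R^d:\|E^\top G^{1/2}(\nu-\widehat\theta)\|_\infty\le\beta\},\qquad\mathcal C_n:=\mathcal B_n\cap\Theta.$$
When $r=0$, take $\mathcal B_n=\mathbb R^d$ and read $r\log(4r/\delta)$ as zero. The plug-in rule *OLS–flow* returns an assignment $z_0$ maximizing $\Phi(I,z)^\top\widehat\theta$.

**Minimax-regret game.** MRA returns $z_0$ if $\epsilon\ge1$ or $\mathcal C_n=\varnothing$. Otherwise it starts an assignment pool with $z_0$ and a model pool with one point of $\mathcal C_n$. It then repeats three steps, with all optimizations completed exactly.

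1. Solve the zero-sum game between the pools with payoff $\Delta_\nu(I,z)$. This gives a marginal $Q$ and weights $w_j$ on the pooled models $\nu^j$.
2. Compute $L:=\min_{z\in\mathcal Z(I)}\sum_jw_j\Delta_{\nu^j}(I,z)$ and $U:=\max_{\nu\in\mathcal C_n}\Delta_\nu(I,Q)$.
3. Return $Q$ if $U\le\epsilon$ or $U-L\le\zeta_n:=\epsilon/(n+1)$. Otherwise add the two optimizers to their pools.

**Proposition 1** (Output guarantee). *MRA terminates. If $\theta\in\mathcal C_n$, its output satisfies $\Delta_\theta(I,Q)\le\max\{\epsilon,\,v_I(\mathcal C_n)+\zeta_n\}$.*

It therefore suffices to exhibit one marginal that is good throughout $\mathcal C_n$. Appendix A.1 contains the proof.

## 5 Statistical Guarantees and Information Limits

**Upper bounds.** We state the confidence bound on all of $\mathcal B_n$. This set contains $\widehat\theta$ as well as $\mathcal C_n$, so the bound applies to both algorithms.

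**Lemma 2** (Confidence event). *With probability at least $1-\delta/2$, we have $\theta\in\mathcal C_n$, and every $\nu\in\mathcal B_n$ satisfies*
$$\|F(\nu-\theta)\|_2^2\le2r\log(4r/\delta).\tag{1}$$

**Information lower bounds.** A log cannot separate two environments until it reaches a pair on which they differ.

**Lemma 3** (Missed observations). *Suppose two environments share a logger $\lambda$ and have the same conditional reward laws outside a set of $\lambda$-measure $q$. Suppose also that, on some batch, no permitted output has regret at most $\epsilon$ in both. Then every learner fails in one of them with probability at least $\frac12(1-q)^n$.*

These lemmas are proved in Appendices A.2 and A.3.

**A by-product for general source laws.** Let $\Sigma:=\mathbb E_\lambda[\phi\phi^\top]$ have rank $k$, and define
$$a_n:=\sup_Iv_I(\{\nu\in\Theta:\text{(1) holds}\}),\qquad\omega_\theta(t):=\sup_Iv_I(\{\nu\in\Theta:\|\nu-\theta\|_\Sigma\le t\}).$$
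Set $t_n:=\min\{1,\sqrt{28k\log(4k/\delta)/n}\}$, with $t_n:=0$ if $k=0$.

**Proposition 4** (Worst-batch control). *MRA fails with probability at most $\delta/2+\mathbb P\{a_n+\zeta_n>\epsilon\}$. This bound is at most $\delta$ whenever $\omega_\theta(t_n)+\zeta_n\le\epsilon$.*

This recovers Theorem 5 and Corollary 6 of Anonymous (2027), with an explicit constant. It is proved in Appendix C and is not used elsewhere.

## 6 The Information Separation

The rare-direction family has one batch with three feasible assignments, so a marginal is a probability vector $p\in\mathbb R^3$. Its parameter set is $\Theta=\{\theta\ge0:\theta_1+\theta_2+\theta_3\le1\}$. Appendix B.1 recalls the construction and verifies that
$$\Delta_\theta(p)=\tfrac13\big(\max_j\theta_j-p^\top\theta\big).\tag{2}$$
The log contains three source types, with means
$$\mu_1(\theta)=\theta_1+\theta_3/2,\qquad\mu_2(\theta)=\theta_2+\theta_3/2,\qquad\mu_3(\theta)=\theta_3.\tag{3}$$
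For $0\le\rho\le1/2$, the class $\mathcal E_\rho$ allows every $\theta\in\Theta$, all reward laws on $[0,1]$ with these means, and every logger with $\lambda_1,\lambda_2\ge1/4$ and $\lambda_3\ge\rho$. Neither algorithm uses $\rho$.

**Theorem 5** (Separation; Anonymous, 2027, Theorem 9). *Let $\epsilon=1/8$ and $0<\delta\le1/16$. The following hold with universal constants.*

1. *For $0\le\rho\le1/2$, we have $N^*(\epsilon,\delta;\mathcal E_\rho)\asymp\log(1/\delta)$, and MRA attains this rate.*
2. *For $0<\rho\le1/2$, we have $N^{(1)}(\epsilon,\delta;\mathcal E_\rho)\asymp\rho^{-1}\log(1/\delta)$, and OLS–flow attains this rate.*
3. *For every $n$, each integral-output learner, randomized or not, fails with probability at least $1/2$ somewhere in $\mathcal E_0$.*

The frequent types reveal $c=\theta_1-\theta_2=\mu_1-\mu_2$. For $c\in[0,1]$, we compare MRA with
$$p(c):=\Big(\frac{1+2c}3,\ 0,\ \frac{2-2c}3\Big).\tag{4}$$
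For $c\in[-1,0)$, define $p(c)$ by exchanging the first two coordinates of $p(-c)$. This mixture has regret at most $1/9$ whatever the value of $\theta_3$, which leaves a fixed margin for estimation error. An integral learner must instead distinguish $(0,0,1)$ from $(\frac12,\frac12,0)$, and only type 3 separates them. Appendix B gives the full proof.

## 7 Conclusion

The mixed–integral separation follows from an explicit mixture, one confidence event, and a coupling of two logs. The mixture need not be minimax on each slice, since the theorem only asks for a uniform margin below $1/8$. We have not optimized the sample-size constants. We also do not revisit the identification threshold or the coupled family of Anonymous (2027, Proposition 7 and Theorem 10).

## Reproducibility Statement

Appendices A and B prove Theorem 5 from the two inequalities in Section 3. No result of Anonymous (2027) is assumed, and no step relies on a computer calculation.

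# Appendix

## A Deferred Proofs

### A.1 Proof of Proposition 1

*Proof.* The early returns are immediate, so consider the loop. For every marginal $Q'$, affinity gives
$$L\le\sum_jw_j\Delta_{\nu^j}(I,Q')\le\max_{\nu\in\mathcal C_n}\Delta_\nu(I,Q').$$
Hence $L\le v_I(\mathcal C_n)$. If $\theta\in\mathcal C_n$, then $\Delta_\theta(I,Q)\le U$, and the stopping rule gives the bound.

Suppose the loop never stops. Since $\mathcal Z(I)$ is finite, the minimizer defining $L$ is eventually always in the pool. From then on, $L$ is the value of the restricted game, namely $\max_j\Delta_{\nu^j}(I,Q)$. Each new model thus has regret at $Q$ exceeding that of every earlier model by more than $\zeta_n$. By the Lipschitz property, these models form an infinite uniformly separated subset of the compact set $\Theta$, a contradiction. □

### A.2 Proof of Lemma 2

*Proof.* Condition on the logged context–action pairs. The case $r=0$ is trivial. Otherwise the columns of $W:=F(G^\dagger)^{1/2}E$ are an orthonormal basis of $\operatorname{range}F$, and
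$$E^\top G^{1/2}(\nu-\widehat\theta)=W^\top(F\nu-y).$$
At $\nu=\theta$, Hoeffding's inequality shows that each of the $r$ coordinates exceeds $\beta$ in absolute value with probability at most $2e^{-2\beta^2}=\delta/(2r)$. Thus $\theta\in\mathcal C_n$ with probability at least $1-\delta/2$. On this event, every $\nu\in\mathcal B_n$ has $\|F(\nu-\theta)\|_2^2=\|W^\top F(\nu-\theta)\|_2^2\le r(2\beta)^2$, which is (1). □

### A.3 Proof of Lemma 3

*Proof.* Run the learner in both environments with the same internal randomness, the same context–action pairs, and the same rewards outside the exceptional set. With probability $(1-q)^n$, no record falls in that set. The outputs then coincide, so at least one run fails. The two failure probabilities therefore sum to at least $(1-q)^n$. □

## B The Rare-Direction Instance and Its Analysis

### B.1 Construction and comparison mixture

The batch of Anonymous (2027, Definition 15) has three units and three actions of capacity one. With $\sigma:=(\theta_1+\theta_2+\theta_3)/2$, its mean rewards are
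$$\begin{pmatrix}\sigma&\theta_2+\theta_3/2&\ast\\ \theta_2+\theta_3/2&\sigma&\theta_2/2+\theta_3\\ \ast&\theta_2/2+\theta_3&\sigma\end{pmatrix},$$
where $\ast$ marks an unavailable pair. Auxiliary pairs with means $\theta_1,\theta_2,\theta_3,2\sigma$ are never logged or deployed, and serve only to make $\Theta$ the stated simplex. The feasible assignments are the identity, the swap $(1\,2)$, and the swap $(2\,3)$. The $j$th has average reward $\theta_1/6+\theta_2/2+\theta_3/2+\theta_j/3$, which gives (2).

**Lemma 6** (Piecewise affine mixture). *For all $c\in[-1,1]$ and $\nu\in\Theta$, the mixture (4) satisfies*
$$\Delta_\nu(p(c))\le\tfrac19+\tfrac23|\nu_1-\nu_2-c|.$$

*Proof.* By symmetry, assume $c\ge0$. Write $p=p(c)$ and $\eta=|\nu_1-\nu_2-c|$. Membership in the simplex gives
$$c-\eta\le\nu_1\le\tfrac12(1+c+\eta),\qquad\nu_2\le\nu_1+\eta,\qquad0\le\nu_3\le1-\nu_1.$$
Consequently,
$$\begin{aligned}
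\nu_1-p^\top\nu&=p_3(\nu_1-\nu_3)\le\tfrac13(1-c)(1+c+\eta)\le\tfrac13+\tfrac13\eta,\\
\nu_2-p^\top\nu&\le\nu_1-p^\top\nu+\eta\le\tfrac13+\tfrac43\eta,\\
\nu_3-p^\top\nu&=p_1(\nu_3-\nu_1)\le\tfrac13(1+2c)(1-2c+2\eta)\le\tfrac13+2\eta.
\end{aligned}$$
Take the maximum and divide by three. □

### B.2 Proof of Theorem 5

*Proof.* **Upper bounds.** Put $\Lambda:=\log(12/\delta)\le2\log(1/\delta)$ and fix $s\in(0,1]$. Call type $j$ *covered* if $n\lambda_j\ge12\Lambda/s^2$. By Chernoff's bound, a covered type has count $N_j\ge6\Lambda/s^2$ except with probability at most $e^{-\Lambda}=\delta/12$. Since $r\le3$, inequality (1) implies $\sum_jN_j\,\mu_j(\nu-\theta)^2\le6\Lambda$. Hence, with probability at least $1-\delta$, Lemma 2 gives $\theta\in\mathcal C_n$ and
$$|\mu_j(\nu-\theta)|\le s\quad\text{for every }\nu\in\mathcal B_n\text{ and every covered }j.\tag{5}$$

For MRA, take $s=1/100$ and $n\ge48\Lambda/s^2$. Types 1 and 2 are covered for every $\rho\ge0$. By (3) and (5), each $\nu\in\mathcal C_n$ has $\nu_1-\nu_2$ within $2s$ of $c:=\theta_1-\theta_2$. Lemma 6 gives
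$$v_I(\mathcal C_n)\le\tfrac19+\tfrac1{75}=\tfrac18-\tfrac1{1800}.$$
Since $\zeta_n\le1/1800$, Proposition 1 bounds the regret by $1/8$.

For OLS–flow, take $s=1/8$ and $n\ge24\Lambda/(\rho s^2)$. Every type is covered, because $\lambda_j\ge\rho/2$. Applying (5) at $\nu=\widehat\theta$ and inverting (3) gives $\|\widehat\theta-\theta\|_\infty\le3s/2$. The rule selects an index maximizing $\widehat\theta_j$, so its regret is at most $\frac23\|\widehat\theta-\theta\|_\infty\le1/8$.

**Lower bounds.** Consider two pairs of environments in $\mathcal E_\rho$, all with Bernoulli rewards. In each row, $q$ is the total probability of the types whose means differ.

| Output | Parameters | Source means | Logger | $q$ |
|---|---|---|---|---|
| Marginal | $(1,0,0)$ and $(0,1,0)$ | $(1,0,0)$ and $(0,1,0)$ | $(\frac14,\frac14,\frac12)$ | $\frac12$ |
| Integral | $(0,0,1)$ and $(\frac12,\frac12,0)$ | $(\frac12,\frac12,1)$ and $(\frac12,\frac12,0)$ | $(\frac{1-\rho}2,\frac{1-\rho}2,\rho)$ | $\rho$ |

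In the first row, regret at most $1/8$ under both parameters would require $p_1,p_2\ge5/8$, which is impossible. In the second row, assignments 1 and 2 lose $1/3$ under the first parameter, and assignment 3 loses $1/6$ under the second. Lemma 3 therefore gives worst-case failure at least $\frac12(1-q)^n$ in each row.

Taking $q=\rho=0$ proves part 3. For $0<q\le1/2$, convexity gives $1-q\ge4^{-q}$. Failure probability at most $\delta\le1/16$ thus requires
$$n\ge\frac{\log(1/(2\delta))}{q\log4}\ge\frac{\log(1/\delta)}{2q}.$$
The values $q=1/2$ and $q=\rho$ complete parts 1 and 2. □

## C Proof of Proposition 4

*Proof.* On the event of Lemma 2, $v_I(\mathcal C_n)\le a_n$ for all $I$. Proposition 1 then gives the first claim.

For the second, write $t=t_n$. It suffices to show that $a_n\le\omega_\theta(t)$ with probability at least $1-\delta/2$. This is automatic if $k=0$ or $t=1$, because then $\|\nu-\theta\|_\Sigma\le t$ throughout $\Theta$. Otherwise put $\kappa:=\sqrt{4k/\delta}\ge2$, so that $nt^2=56k\log\kappa$. Define $\|u\|_n:=\|Fu\|_2/\sqrt n$ and
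$$\mathcal S:=\{u:\ \|u\|_\Sigma=t,\ |\phi(x,a)^\top u|\le1\text{ for every available }(x,a)\}.$$

Let $\mathcal S_0$ be a maximal $t/(5\kappa)$-separated subset of $\mathcal S$ in $\|\cdot\|_\Sigma$. Comparing volumes in $\mathbb R^d/\ker\Sigma$ gives $|\mathcal S_0|\le(1+10\kappa)^k\le\kappa^{5k}$. By Chernoff's bound, $\|u\|_n^2\ge t^2/2$ throughout $\mathcal S_0$, except with probability at most $\kappa^{5k}e^{-nt^2/8}=\kappa^{-2k}\le\delta/4$.

Almost surely every $\phi_i$ lies in $\operatorname{range}\Sigma$, so $r\le k$. The variable $n^{-1}\sum_i\phi_i^\top\Sigma^\dagger\phi_i$ has mean $k$. By Markov's inequality, it is at most $\kappa^2$ with probability at least $1-\delta/4$. Cauchy–Schwarz then gives $\|u\|_n\le\kappa\|u\|_\Sigma$ for all $u$.

On both events, approximation by $\mathcal S_0$ yields $\|u\|_n\ge t/\sqrt2-t/5>t/2$ throughout $\mathcal S$. If $\nu\in\Theta$ and $\|\nu-\theta\|_\Sigma>t$, then $\nu-\theta$ can be scaled down to a point of $\mathcal S$. It follows that
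$$\|F(\nu-\theta)\|_2^2>nt^2/4=7k\log(4k/\delta),$$
so $\nu$ violates (1). Hence $a_n\le\omega_\theta(t)$. □
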